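# A Bernstein–von Mises theorem modulo permutations for smooth mean-field networks with sample size proportional to width

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian approximate posteriors are traditionally justified by the Bernstein–von Mises theorem. Neural networks violate its hypotheses, since their weights are not identifiable and can be as numerous as the observations. We prove such a theorem in the mean-field (feature-learning) scaling, after identifying weights that differ by a permutation of the neurons.

Consider a two-layer network of width $m$ with bounded inputs of fixed dimension, an activation that is bounded together with its derivatives, a Gaussian prior, and a smooth convex loss such as cross-entropy. Uniformly over all datasets with $O(m)$ observations, the posterior on the quotient is within $o(1)$ in total variation of a *single Gaussian*, even when the law of each neuron stays non-Gaussian. Its precision is a generalized Gauss–Newton matrix plus the inverse of a diagonal-plus-low-rank matrix.

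A Gaussian approximation also holds for residual networks of any fixed depth with smooth neurons and clipped weights. It requires a stability condition, which is automatic when there are few observations per neuron. Finally, a two-layer example shows that the range of sample sizes cannot be enlarged by more than a logarithmic factor. The approximation results are asymptotic and come without a rate.

## 1 Introduction

Much of Bayesian deep learning replaces the posterior by a Gaussian in weight space. In regular parametric models, the Bernstein–von Mises theorem shows that this costs nothing asymptotically (van der Vaart, 1998). For neural networks the theorem does not apply (Watanabe, 2009), and Gaussian approximations often underfit (Immer et al., 2021; Coker et al., 2022).

Roy et al. (2024) trace this failure to *reparameterizations*, meaning different weights that give the same predictions. They argue that the posterior belongs on a quotient of weight space. They mention integrating an approximation over equivalent weights, set this aside as impractical, and replace the Gaussian by a diffusion. This leaves a basic question: *is the Gaussian shape wrong, or only the space in which we compare it with the posterior?*

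A small example shows the difficulty. Take
$$f_w(x)=\frac1m\sum_{i=1}^m a_i\tanh(u_ix),\tag{1}$$
with a standard Gaussian prior, unit Gaussian noise, and $m/2$ observations equal to $(x,y)=(1,1)$. The only global mode is $w=0$, where the Jacobian vanishes. Sampled Gauss–Newton Laplace therefore returns the prior, and linearized Laplace returns the zero function.

The true posterior does learn. As $m\to\infty$, the prediction $f_w(1)$ concentrates at a positive value. The law of each neuron converges to a density proportional to $\exp(ra\tanh u-a^2/2-u^2/2)$ with $r>0$ (Appendix C.1). This density is not Gaussian, so no sequence of Gaussians approaches the posterior in weight space.

**In this paper**, we show that a Gaussian does approach this posterior once the labels of the neurons are forgotten. In fixed input dimension, we prove the following.

- An i.i.d. sample from a suitably smooth perturbation of a Gaussian is, up to its order, asymptotically a Gaussian vector (Theorem 3.1).
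- The same holds for the posterior of two-layer networks with tanh-like neurons and smooth convex losses, for every dataset of size $O(m)$ (Theorem 4.1).
- It also holds for smooth deep residual networks with clipped weights and $O(m)$ observations, if their free energy has a stable minimizer (Theorem 4.3).
- It can fail completely when the sample size is much larger than $m\log m$ (Theorem 5.1).

## 2 Background: Laplace approximations and quotients

A network of width $m$ has weights $w=(\theta_1,\dots,\theta_m)$ with $\theta_i\in\mathbb R^k$. The dimension $k$ is fixed. The prior is $\gamma^{\otimes m}$, where $\gamma$ is the standard Gaussian on $\mathbb R^k$.

The inputs $x_1,\dots,x_N$ lie in a fixed bounded set $\mathcal X\subset\mathbb R^I$. The negative log-likelihoods $\ell_n:\mathbb R^O\to\mathbb R$ are $C^3$ and satisfy
$$|\nabla\ell_n(0)|,\quad \|\nabla^2\ell_n\|_\infty,\quad \|\nabla^3\ell_n\|_\infty\ \le B_0 .\tag{2}$$
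This covers logistic and softmax classification, and Gaussian regression with bounded labels. We assume nothing about how the data were generated. The posterior is untempered:
$$\pi(dw)\propto\exp\Big(-\sum_{n=1}^N\ell_n(f_w(x_n))\Big)\gamma^{\otimes m}(dw).$$

**The Laplace approximation** (MacKay, 1992), in its generalized Gauss–Newton (GGN) form, is
$$\mathcal N\big(\hat w,(\mathbf I+\mathrm{GGN})^{-1}\big),\qquad \mathrm{GGN}=\sum_n J_{\hat w}(x_n)^\top H_nJ_{\hat w}(x_n).\tag{3}$$
Here $\hat w$ is a mode, $J_w(x)=\partial_wf_w(x)$, and $H_n$ is the Hessian of $\ell_n$. *Sampled* Laplace passes draws from (3) through the network. *Linearized* Laplace passes them through its linearization.

**The quotient.** We identify only weights that differ by a reordering of the $\theta_i$.

**Definition 2.1.** For distributions $q,q'$ on $(\mathbb R^k)^m$, let
$$d_\sim(q,q')=\sup_E|q(E)-q'(E)|,$$
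where $E$ ranges over Borel sets invariant under permutations of $\theta_1,\dots,\theta_m$.

This is total variation on the quotient. Every event determined by the function $f_w$ is invariant. Hence $d_\sim(q,\pi)$ bounds the total variation error of the law of the entire function, including the training loss and joint predictions at arbitrarily many test inputs.

## 3 Gaussian approximations of independent neurons

We begin with neurons that do not interact. Split $\theta=(a,u)$, where the block $a$ may be absent. Let $\mathcal P(B)$ be the set of probability densities
$$p(\theta)=\gamma(\theta)\exp\big(a\cdot\varphi(u)+\varphi_0(u)\big),$$
where $\varphi,\varphi_0$ are $C^{2k+2}$ and their derivatives of orders $0,\dots,2k+2$ are bounded by $B$. These densities can be multimodal.

Given $p$, a Gaussian $q^0=\mathcal N(\mu,\Sigma)$, and a $C^2$ map $\Psi$ from $\mathbb R^k$ to a separable Hilbert space, define
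$$S=\frac1{\sqrt m}\sum_i\big(\Psi(\theta_i)-\mathbb E_p\Psi\big),\qquad
S^{\rm lin}=\frac1{\sqrt m}\sum_i\mathbb E_{q^0}[D\Psi(\theta_i)]\,(\theta_i-\mu_i).\tag{4}$$

**Theorem 3.1.** *For all $k,B$ and $\varepsilon>0$ there are $m_0$ and $R$ with the following property. For every $m\ge m_0$ and $p\in\mathcal P(B)$, there is a Gaussian $q^0=\mathcal N(\mu,\Sigma)$ on $(\mathbb R^k)^m$ such that:*

1. *$\Sigma$ is a positive diagonal matrix plus a positive semidefinite matrix of rank at most $R$;*
2. *$d_\sim(q^0,p^{\otimes m})\le\varepsilon$;*
3. *$\mathbb E_{q^0}\|S-S^{\rm lin}\|^2\le\varepsilon$ whenever $\|\Psi\|,\|D\Psi\|,\|D^2\Psi\|\le1+|\theta|$.*

**Intuitively**, we write $p$ as a mixture of mostly narrow Gaussians and assign one component to each neuron. This reproduces the histogram of an i.i.d. sample, but its fluctuations are too small because the assignments are frozen. We restore them by moving neurons collectively, each by a Gaussian amount of order $m^{-1/2}$.

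The proof (Appendix B) shows that no permutation-invariant test detects the substitution. Most neurons stay close to their own means, which makes smooth averages nearly linear in the weights.

## 4 Gaussian approximations of network posteriors

The likelihood couples the neurons through smooth averages. By Theorem 3.1, these averages can be treated as linear, and a quadratic expansion of the coupling then preserves Gaussianity. The proofs are in Appendix C.

### 4.1 Two-layer networks

Let
$$f_w(x)=\frac1m\sum_{i=1}^m\psi(\theta_i,x),\qquad \psi(\theta,x)=\psi_0(u,x)+\psi_1(u,x)\,a.\tag{5}$$
We assume that $\psi_0,\psi_1$ have continuous $u$-derivatives of orders $0,\dots,2k+2$, bounded uniformly in $u$ and $x\in\mathcal X$. The main example is $\psi=a\,\sigma(u\cdot(x,1))$ with unconstrained weights, where $\sigma$ is tanh, the logistic sigmoid, erf or sine. Write $f_p(x)=\mathbb E_p\psi(\theta,x)$.

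**Theorem 4.1.** *Fix a network (5), the constant $B_0$, and $\lambda,\varepsilon>0$. There are $m_0$ and $R$ such that the following holds for every $m\ge m_0$ and every dataset of size $N\le\lambda m$ with convex losses satisfying (2).*

*There are a density $p$, a vector $\mu$, and a covariance $\Sigma$ that is diagonal plus rank at most $R$, for which*
$$q=\mathcal N\Big(\mu,\ \Big(\Sigma^{-1}+\sum_{n}\bar J(x_n)^\top H_n\bar J(x_n)\Big)^{-1}\Big)\tag{6}$$
*satisfies*
$$d_\sim(q,\pi)\le\varepsilon .$$
*Here $\bar J(x)=\mathbb E_{\mathcal N(\mu,\Sigma)}J_w(x)$ and $H_n=\nabla^2\ell_n(f_p(x_n))$. Moreover, for every $x\in\mathcal X$,*
$$q\Big(\sqrt m\,\big|f_w(x)-f_p(x)-\bar J(x)(w-\mu)\big|>\varepsilon\Big)\le\varepsilon.\tag{7}$$

The constant $\lambda$ is arbitrary, so the network may have more or fewer weights than observations.

**Relation to Laplace.** Equation (6) changes (3) in three ways. The centre is chosen from the learned neuron law $p$. The GGN uses an averaged Jacobian and the predictions of $f_p$. The isotropic prior precision is replaced by $\Sigma^{-1}$.

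The last change controls the kernel of the GGN, where Roy et al. locate the underfitting of sampled Laplace. With these changes, the *nonlinear* predictive is asymptotically exact. By (7), it also agrees with a linear predictive on the scale $m^{-1/2}$ of the posterior fluctuations.

### 4.2 Deep residual networks

For a fixed depth $L$, write $\theta_i=(\theta_i^1,\dots,\theta_i^L)$ and set
$$h_0=x,\qquad h_l=h_{l-1}+\frac1m\sum_{i=1}^m\psi^l(\theta_i^l,h_{l-1}),\qquad f_w(x)=W h_L,\tag{8}$$
with a fixed readout matrix $W$. Each $\psi^l$ is smooth. Whenever $h$ ranges over a bounded set, $\psi^l$ and each of its partial derivatives are bounded uniformly in $\theta^l$. This allows any smooth activation if the weights pass through a smooth clipping such as $10\tanh(\cdot/10)$.

For a distribution $\rho$ on $\mathbb R^k$, let $f_\rho$ be (8) with the averages replaced by $\rho$-expectations. Its *free energy* is
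$$\mathcal F(\rho)=\frac1m\sum_n\ell_n(f_\rho(x_n))+\mathrm{KL}(\rho\|\gamma).$$
This need not be convex. The next condition plays the role of identifiability and nonsingular information in the classical theorem.

**Definition 4.2.** For $c\in(0,1]$, a dataset is *$c$-stable* at width $m$ if some $p$ satisfies $\mathcal F(\rho)\ge\mathcal F(p)+c\,\mathrm{KL}(\rho\|p)$ for all $\rho$.

**Theorem 4.3.** *Fix a network (8) and the constant $B_0$, and consider losses satisfying (2), convex or not.*

1. *For all $\lambda,\varepsilon>0$ and $c\in(0,1]$ there is $m_0$ such that, for $m\ge m_0$, every $c$-stable dataset with $N\le\lambda m$ admits a Gaussian $q$ with $d_\sim(q,\pi)\le\varepsilon$.*
2. *There is $\lambda_0>0$, independent of $m$, such that every dataset with $N\le\lambda_0m$ is $\frac12$-stable.*

## 5 Beyond proportional sample sizes

More data can destroy Gaussianity on the quotient. A strong likelihood can confine the neurons to separated wells while the number of neurons in each well remains random. A Gaussian cannot reproduce such counts without placing neurons between the wells.

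**Theorem 5.1.** *Let $f_w(x)=\frac1m\sum_i\sin(u_ix)$ on $\mathcal X=[-1,1]$. Take $N$ observations with $x_n=1$ and $\ell_n(f)=\frac12(f-2)^2$. If $m\to\infty$ and $N/(m\log m)\to\infty$, then*
$$\inf_{q\ \mathrm{Gaussian}}d_\sim(q,\pi)\longrightarrow1 .$$
*This remains true if only events determined by the function $f_w$ are allowed in Definition 2.1.*

This example satisfies every hypothesis of Theorem 4.1 except $N\le\lambda m$. For that class of models, the range of sample sizes is therefore optimal up to a logarithmic factor. The proof is in Appendix D.

## 6 Related work

Bernstein–von Mises theorems in growing dimension treat regular models with far more observations than parameters. Katsevich (2023), for example, reaches sample sizes just above the squared dimension. For sparse networks, Wang and Ročková (2020) obtain Gaussian limits of individual functionals. Hron et al. (2022) make wide posteriors nearly Gaussian by a nonlinear change of variables, with fixed data in the Gaussian-process scaling. In our setting the data grow with the width, the neuron law depends on the labels, and the Gaussian is placed on the original weights.

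Our question comes from the quotient viewpoint of Roy et al. (2024). Averaging approximations over invariances appears in Kurle et al. (2022). Gelberg et al. (2024) symmetrize variational posteriors over permutations and prove that this improves their fit. Our distance $d_\sim$ is the total variation error after their symmetrization. Related ideas of a single basin modulo permutations appear in Entezari et al. (2022) and Rossi et al. (2023). These works do not establish Gaussianity of a network's posterior.

The mean-field free energy of two-layer networks is standard (Mei et al., 2018). Expanding a Gibbs measure around a tilted product measure, as we do in Appendix C, is also classical (Bolthausen, 1986). Ben Arous and Zeitouni (1999) and Lacker (2022) show approximate independence of $o(m)$ particles. We approximate the unordered configuration of all $m$.

Closest to Theorem 3.1 are Han and Niles-Weed (2024) and Liang and Han (2025). They compare a shuffled vector of *independent* variables with an i.i.d. sample and bound the divergence independently of the sample size. That divergence need not vanish. We add correlations to make the total variation distance vanish. Our use of an algebra of signed measures with a smoothing factor follows the tradition of Le Cam (1960) and Roos (2010). The collective displacement uses Gaussian multipliers, as in the multiplier bootstrap.

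## 7 Conclusion

For the smooth mean-field networks studied here, with $O(m)$ observations and stability in the deep case, the posterior is asymptotically Gaussian modulo permutations. In this regime the Gaussian family can represent the posterior over functions, even when it cannot represent the posterior over labelled weights.

The results have limits. The input dimension is fixed, we give no rate, and the required width may be very large. The construction uses the mean-field law $p$ and is not claimed to be efficient. It does not cover ReLU, or architectures with adjacent wide layers.

## A Recap

**Notation.** We identify measures with their densities. We write $\|\cdot\|_1$ for the total variation norm of a signed measure and $\phi_t$ for the density of $\mathcal N(0,t\mathbf I)$.

**Standard tools.** Besides Gaussian integration by parts and Pinsker's inequality $\|\rho-p\|_1^2\le2\,\mathrm{KL}(\rho\|p)$, we use the following.

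- *Gaussian Poincaré inequality.* A Hilbert-valued $C^1$ function $F$ of standard Gaussians, square integrable together with its derivatives, satisfies $\mathbb E\|F-\mathbb EF\|^2\le\sum_j\mathbb E\|\partial_jF\|^2$.
- *Gaussian isoperimetry* (Borell, 1975). The unit neighbourhood of a set of standard Gaussian measure $s$ has measure at least $\Phi(\Phi^{-1}(s)+1)$, where $\Phi$ is the normal distribution function.
- *Pinelis (1994).* Independent centred Hilbert-valued variables with $\|X_i\|\le b$ satisfy $\mathbb P(\|\sum_{i\le m}X_i\|>t\sqrt m)\le2e^{-t^2/(2b^2)}$.
- *Schaefer's theorem.* A continuous map $F:\mathbb R^n\to\mathbb R^n$ has a fixed point if the solutions of $y=tF(y)$, $t\in[0,1]$, form a bounded set.
- *Kolmogorov–Rogozin inequality.* A sum of $m$ independent Bernoulli variables with parameters in $[c,1-c]$ takes each value with probability at most $C(c)/\sqrt m$.

## B Proof of Theorem 3.1

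Fix $\tau\in(0,1/16]$. We will choose $\tau$ first, then a second accuracy $\delta$, and finally $m$.

### B.1 An exact Gaussian mixture

**Lemma B.1.** *There are a finite measure space $(\mathcal Z,\nu)$, Gaussians $g_z=\mathcal N(b_z,C_z)$ with positive diagonal covariances, a point $*\in\mathcal Z$, a set $\mathcal M\subset\mathcal Z\setminus\{*\}$, and constants $\eta\in(0,\tau]$ and $c_0>0$, all depending only on $k,B,\tau$, such that:*

*(a) $b_*=0$, $\ \mathbf I/2\preceq C_*\preceq\mathbf I$, and $C_z\preceq\tau\mathbf I$ for $z\ne*$.*

*(b) $\int\|g_z\|^2d\nu<\infty$ in the Hilbert space $\mathcal H$ with norm $\|h\|^2=\int h^2/g_*$.*

*(c) On $\mathcal M$ the covariance is constant, and $z\mapsto b_z$ identifies $\mathcal M$ with a nonempty, bounded, connected, open subset of $\mathbb R^k$.*

*(d) Every $p\in\mathcal P(B)$ equals $\int g_z\,d\nu_p$ for a probability measure $\nu_p\le\nu$ with $\nu_p\{*\}=\eta$ and $\nu_p\ge c_0\,db$ on $\mathcal M$.*

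*Proof.* If the block $a$ is absent, omit the variables $a,\alpha$ and their integrals below. Put $r=k+1$ and
$$F_\alpha(u)=\exp\big(\alpha\cdot\varphi(u)+\varphi_0(u)-\tau|\varphi(u)|^2/2\big).$$
Then $p/\gamma=\int\phi_\tau(\alpha-a)F_\alpha(u)\,d\alpha$.

Let $\mathcal L$ be half the Laplacian in $u$. For a suitable $C_1(k,B)$, the weight $\Lambda=\Lambda(\alpha)=e^{C_1\max(1,|\alpha|)}$ satisfies $F_\alpha\ge1/\Lambda$ and $\|\mathcal L^jF_\alpha\|_\infty\le\Lambda$ for $0\le j\le r$.

Define $G_t=\sum_{j<r}(-t\mathcal L)^jF_\alpha/j!$. Then
$$(\partial_t+\mathcal L)G_t=\frac{(-t)^{r-1}}{(r-1)!}\mathcal L^rF_\alpha.$$
For $0\le s\le t\le1$ we obtain
$$\|\phi_{t-s}*G_t-G_s\|_\infty\le\Lambda t^r,\qquad\|G_t-F_\alpha\|_\infty\le2\Lambda t.\tag{9}$$

Let $\omega(\alpha)\propto e^{-\kappa|\alpha|^2/2}$, with $\kappa\in(0,1]$ chosen below. Normalize it so that $g_*=\gamma\cdot(\phi_\tau*\omega)(a)$ is a probability density. This $g_*$ is a Gaussian as in (a). Choose $\eta\le\tau$ such that $\eta\omega\le1/(4\Lambda)$ for all $\alpha$.

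Set $t_l=2^{-l}\tau/\Lambda^2$. For $l\ge1$ set $c_l=\Lambda t_{l-1}^r$, and define
$$v_l=G_{t_l}-\phi_{t_l}*G_{t_{l-1}}+c_l\quad(l\ge1),\qquad v_0=G_{t_0}-\sum_{l\ge1}c_l-\eta\omega .$$
We have $\sum_{l\ge1} c_l\le2\tau/\Lambda$. So (9) gives $v_0\ge1/(2\Lambda)$ and $0\le v_l\le2\Lambda2^{-lr}$ for all $l\ge0$. Since $t_{l-1}=2t_l$, telescoping gives
$$F_\alpha=\eta\,\omega(\alpha)+\sum_{l\ge0}\phi_{t_l}*v_l .$$

Bayes' rule reads $\gamma(u)\phi_t(\beta-u)=\phi_{1+t}(\beta)g^t_\beta(u)$, where $g^t_\beta=\mathcal N\big(\frac\beta{1+t},\frac t{1+t}\mathbf I\big)$. For $z=(l,\alpha,\beta)$, take
$$g_z=g_\alpha^\tau\otimes g_\beta^{t_l},\qquad d\nu_p=v_l(\alpha,\beta)\,\phi_{1+\tau}(\alpha)\,\phi_{1+t_l}(\beta)\,d\alpha\,d\beta,$$
and add mass $\eta$ at $*$. Then $p=\int g_z\,d\nu_p$. Define $\nu$ in the same way, with $2\Lambda2^{-lr}$ in place of $v_l$. Let $\mathcal M=\{l=0,\ |\alpha|<1,\ |\beta|<1\}$, on which $\Lambda$ is constant. Properties (a), (c) and (d) follow.

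For (b), a Gaussian integral in dimension $j$ gives
$$\iint\phi_{1+t}(\beta)\frac{g^t_\beta(u)^2}{\gamma(u)}\,du\,d\beta=(1+1/t)^j.\tag{10}$$
Applying this to the block $u$, we bound $\int\|g_z\|^2d\nu$ by
$$\eta+C\sum_l2^{-l(r-k)}\iint\Lambda(\alpha)^{2k+1}e^{\kappa|a|^2/2}\,\phi_{1+\tau}(\alpha)\frac{g_\alpha^\tau(a)^2}{\gamma(a)}\,da\,d\alpha .$$
Without its first two factors, the integrand is a constant times the exponential of a quadratic form. That form is negative definite, because (10) is finite. The integral therefore remains finite for small $\kappa=\kappa(\tau)$. ∎

### B.2 Displacements can imitate changes of component

Call $z$ *movable* if $z\in\mathcal M$. For such $z$, let $T_z:\mathbb R^k\to\mathcal H$ be the derivative of $g_z$ with respect to its mean. Put $T_z=0$ otherwise. Write
$$\Delta_z=g_z-p,\qquad\Gamma_z=g_z-g_*,$$
and let $Z\sim\nu_p$. The elements of $\mathcal H$ with total mass zero form the subspace $g_*^\perp$.

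**Lemma B.2.** *For $\delta\in(0,1]$ and $p\in\mathcal P(B)$ there is a kernel $K:\mathcal Z^2\to\mathbb R^k$ such that:*

- *$K(z',z)=0$ unless $z'$ is movable, and $\mathbb EK(z',Z)=0$;*
- *$\hat\Delta_z:=\mathbb E[T_ZK(Z,z)]$ satisfies $\mathbb E\|\Delta_Z-\hat\Delta_Z\|^2\le\delta^2$;*
- *$\sup|K|$ and the number of distinct functions $K(\cdot,z)$ are bounded independently of $p$.*

*Proof.* We first show that the elements $\int_{\mathcal M}T_bV(b)\,db$, with $V$ bounded and measurable, are dense in $g_*^\perp$.

Suppose $h\in\mathcal H$ is orthogonal to all of them. Let $g_b$ denote the Gaussian with mean $b\in\mathbb R^k$ and the covariance used on $\mathcal M$. Then $b\mapsto\langle h,g_b\rangle$ equals a constant $c$ on $\mathcal M$. This function is a Gaussian factor times an everywhere convergent Laplace transform. It is therefore analytic and equals $c$ on all of $\mathbb R^k$. Since $\langle g_*,g_b\rangle=1$, uniqueness of Laplace transforms gives $h=cg_*$. This proves density.

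By Lemma B.1(b), we can now choose bounded fields $V_z$, with only finitely many distinct ones, such that
$$\int\Big\|\Gamma_z-\int_{\mathcal M}T_bV_z(b)\,db\Big\|^2d\nu(z)\le\delta^2 .$$
This choice does not involve $p$. For movable $z'$, set
$$K(z',z)=\frac{db}{d\nu_p}(z')\,(V_z-\mathbb EV_Z)(b_{z'}).$$
The claims follow from $db/d\nu_p\le1/c_0$, from $\nu_p\le\nu$, and from $\Delta_z=\Gamma_z-\mathbb E\Gamma_Z$. ∎

### B.3 The Gaussian

Draw $Z_1,\dots,Z_m$ independently from $\nu_p$. Abbreviate subscripts $Z_i$ by $i$, and put $K_{il}=K(Z_i,Z_l)$. With independent standard Gaussians $\xi_l\in\mathbb R$ and $e_i\in\mathbb R^k$, set
$$d_i=\frac1m\sum_{l=1}^m(\xi_l-1)K_{il},\qquad\theta_i=b_i+d_i+C_i^{1/2}e_i.\tag{11}$$
Given $\mathbf Z=(Z_i)$, the law $q_{\mathbf Z}$ of $(\theta_i)$ is Gaussian. By Lemma B.2, its covariance has the form required in part 1 of the theorem. We bound the errors in parts 2 and 3 on average over $\mathbf Z$.

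In the rest of this appendix, $C$ depends only on $k,B,\tau$. The symbols $O(\cdot)$ and $o(\cdot)$ may also depend on $\delta$, but they are uniform in $p$. For random elements they refer to the root mean square over $(\mathbf Z,\xi)$.

A superscript $\xi$ indicates that the mean of $g_i$ has been shifted by $d_i$. This defines $g_i^\xi$, $\Delta_i^\xi=g_i^\xi-p$, $\Gamma_i^\xi=g_i^\xi-g_*$ and $T_i^\xi$. Only movable indices are shifted.

Given $Z_i$, the summands of $d_i$ with $l\ne i$ are independent and centred. Thus $\mathbb E|d_i|^j=O(m^{-j/2})$ for every $j$. Given $\mathbf Z$, the vector $d_i$ is Gaussian with bounded mean and covariance $O(1/m)$. Thus $\mathbb Ee^{s|d_i|^2}=O(1)$ for every fixed $s$ and large $m$.

For movable $i$, the density $g_i^\xi$ and its first two derivatives in the mean have $\mathcal H$-norm at most $Ce^{C|d_i|^2}$. Taylor's theorem gives
$$\Delta_i^\xi=\Delta_i+T_id_i+O(m^{-1}),\qquad T_i^\xi=T_i+O(m^{-1/2}).\tag{12}$$

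The kernel $h_{il}=T_iK_{il}-\hat\Delta_l$ is bounded and centred in each of its two arguments. Its off-diagonal terms are therefore orthogonal unless they involve the same pair of indices. It follows that
$$\frac1m\sum_ih_{il}=O(m^{-1/2}),\qquad\frac1m\sum_{i,l}(\xi_l-1)h_{il}=O(1).$$
Combining this with (12), we get
$$\frac1m\sum_iT_i^\xi K_{il}=\hat\Delta_l+O(m^{-1/2}),\tag{13}$$
$$\sum_i\Delta_i^\xi=\sum_l\xi_l\hat\Delta_l+\mathcal R,\qquad(\mathbb E\|\mathcal R\|^2)^{1/2}\le\delta\sqrt m+O(1).\tag{14}$$
For (14), note that $\mathcal R=\sum_l(\Delta_l-\hat\Delta_l)+O(1)$, and these summands are independent and centred.

### B.4 The total variation estimate

Define the product of signed measures to be their symmetrized tensor product. This product is commutative and associative, and $\|\cdot\|_1$ is submultiplicative. In this notation,
$$2\,d_\sim(q_{\mathbf Z},p^{\otimes m})=\Big\|\mathbb E_\xi\prod_ig_i^\xi-p^m\Big\|_1 .$$
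For $t\in[0,1]$, put $p_i=p+t\Delta_i^\xi$ and $P=\prod_ip_i$. It suffices to bound $\mathbb E_\xi\partial_tP$ uniformly in $t$.

**Smoothing.** Each index with $Z_i=*$ contributes the same factor $p_*=(1-t)p+tg_*$, and $p_*\ge\eta g_*$. With probability $1-o(1)$, the number $n$ of such indices is at least $\eta m/2$. We restrict to this event, at a cost of $o(1)$.

If $h$ has mass zero, then $hp_*^{j-1}$ has density $\frac1j\sum_{i\le j}(h/p_*)(\theta_i)$ with respect to $p_*^{\otimes j}$. The summands are independent and centred, so $\|hp_*^{j-1}\|_1\le\|h\|/\sqrt{\eta j}$.

Take $j=\lfloor n/3\rfloor$. Let $P'$ be any product of probability measures containing at least $n-3$ copies of $p_*$. For large $m$ and any $s\le3$ elements of mass zero,
$$\|h_1\cdots h_sP'\|_1\le[h_1]\cdots[h_s],\qquad[h]:=\min\Big(\|h\|_1,\frac{3\|h\|}{\eta\sqrt m}\Big).\tag{15}$$

**Expansion.** Division below means omitting the indicated factors from $P$. Since $p_i=p_*+t\Gamma_i^\xi$, we have
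$$p_*^2=p_*p_i-t\Gamma_i^\xi p_i+t^2(\Gamma_i^\xi)^2.$$
Inserting this into $\partial_tP=\sum_i\Delta_i^\xi P/p_i$ gives
$$\partial_tP=\Big(\sum_i\Delta_i^\xi\Big)\frac P{p_*}-t\Big(\sum_i\Delta_i^\xi\Gamma_i^\xi\Big)\frac P{p_*^2}+t^2\sum_i\Delta_i^\xi(\Gamma_i^\xi)^2\frac P{p_*^2p_i}.\tag{16}$$
We show that the first two terms nearly cancel after averaging over $\xi$, and that the third is small. Errors are measured in expected $\|\cdot\|_1$.

*First term.* By (14) and (15), replacing $\sum_i\Delta_i^\xi$ by $\sum_l\xi_l\hat\Delta_l$ costs at most $C\delta+o(1)$. Gaussian integration by parts gives
$$\sum_l\hat\Delta_l\,\mathbb E_\xi\Big[\xi_l\frac P{p_*}\Big]=\frac tm\sum_{l,i}\hat\Delta_l\,\mathbb E_\xi\Big[(T_i^\xi K_{il})\frac P{p_*p_i}\Big].$$
Now substitute
$$\frac P{p_*p_i}=\frac P{p_*^2}-t\Gamma_i^\xi\frac P{p_*^2p_i}.$$
The second part produces at most $m^2$ terms, all with movable $i$. Each has a coefficient at most $1/m$ and three factors of mass zero with bounded moments. By (15), their total is $O(m^{-1/2})$. By (13) and (15), the first part equals
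$$t\Big(\sum_l\hat\Delta_l^2\Big)\mathbb E_\xi\frac P{p_*^2}\tag{17}$$
up to an error $O(m^{-1/2})$.

*Second term.* Since $\Gamma_i^\xi=\Delta_i^\xi-\Delta_*$,
$$\sum_i\Delta_i^\xi\Gamma_i^\xi-\sum_i\hat\Delta_i^2=\sum_i(\Delta_i^\xi-\hat\Delta_i)(\Delta_i^\xi+\hat\Delta_i)-\Delta_*\sum_i\Delta_i^\xi .$$
By (12), (15), Lemmas B.1(b) and B.2, and Cauchy–Schwarz, the first sum costs at most $C\delta+o(1)$. The other term costs $O(m^{-1/2})$, because $\|\Delta_*\|\le C$ and $\sum_i\Delta_i^\xi=O(\sqrt m)$. So the $\xi$-average of the second term in (16) cancels (17), up to $C\delta+o(1)$.

*Third term.* Put $Y=\|g_1^\xi\|\ge1$. By (15), this term costs at most
$$Cm\,\mathbb E\min(1,Y/\sqrt m)^3\le C\,\mathbb E\big[Y^2\min(1,Y/\sqrt m)\big].$$
On movable indices, $Y$ has a bounded third moment. On the others, $Y=\|g_{Z_1}\|$, and we use $\nu_p\le\nu$, Lemma B.1(b) and dominated convergence. The cost is thus $o(1)$, uniformly in $p$.

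Integrating over $t$ gives
$$\mathbb E_{\mathbf Z}\,d_\sim(q_{\mathbf Z},p^{\otimes m})\le C\delta+o(1).\tag{18}$$

### B.5 The linearization estimate

Fix $\mathbf Z$, and define $S,S^{\rm lin}$ using $q^0=q_{\mathbf Z}$. By (14), the mean of $S-S^{\rm lin}$ is $m^{-1/2}\int\Psi\,\mathbb E_\xi\mathcal R$. Its squared norm is at most $C\,\mathbb E_\xi\|\mathcal R\|^2/m$, by Cauchy–Schwarz. The $\mathbf Z$-average of this bound is at most $C\delta^2+o(1)$.

Put $A_i=D\Psi(\theta_i)-\mathbb E_{q_{\mathbf Z}}D\Psi(\theta_i)$. The Poincaré inequality in $(e,\xi)$ bounds the variance of $S-S^{\rm lin}$ by
$$\frac1m\sum_i\operatorname{tr}(C_i)\,\mathbb E_{q_{\mathbf Z}}\|A_i\|^2+\frac1m\sum_l\mathbb E_{q_{\mathbf Z}}\Big\|\frac1m\sum_iA_iK_{il}\Big\|^2.\tag{19}$$

In the first sum, use $\mathbb E_{q_{\mathbf Z}}\|A_i\|^2\le8\,\mathbb E_{q_{\mathbf Z}}(1+|\theta_i|^2)$. Unconditionally, $\theta_i-d_i$ has law $p$. Also $\operatorname{tr}C_i\le k\tau$ unless $Z_i=*$. That case has probability $\eta\le\tau$, and then $\theta_i\sim g_*$. The $\mathbf Z$-average of the resulting bound is at most $C_2\tau+o(1)$, where $C_2$ depends only on $k$ and $B$.

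The second sum involves only movable indices, whose $b_i$ are bounded. Replace $A_i$ by the centred version of $D\Psi(b_i+C_i^{1/2}e_i)$. The new variables are independent with bounded second moments. The replacement error has second moment at most $C\,\mathbb E_\xi(|d_i|^2+|d_i|^4)$. The second sum in (19) is therefore at most
$$C\sup|K|^2\Big(\frac1m+\frac1m\sum_i\mathbb E_\xi(|d_i|^2+|d_i|^4)\Big),$$
whose $\mathbf Z$-average is $O(1/m)$.

None of these upper bounds depends on $\Psi$. Their sum with $d_\sim(q_{\mathbf Z},p^{\otimes m})$ has mean at most $C_2\tau+C\delta+o(1)$. Choose $\tau$, then $\delta$, then $m_0$ so that this is below $\varepsilon$. Some realization of $\mathbf Z$ then satisfies all three claims. ∎

## C Proofs of Theorems 4.1 and 4.3

In both models we will write the total loss as $mV\big(\frac1m\sum_i\Psi(\theta_i)\big)$, with $\Psi$ taking values in a Hilbert space $\mathcal E$. For $r\in\mathcal E$, define
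$$p_r\propto\gamma\,e^{-\langle r,\Psi\rangle},\qquad M(r)=\mathbb E_{p_r}\Psi .$$
Then $DM(r)=-\operatorname{Cov}_{p_r}\Psi$.

Suppose $y=M(\nabla V(y))$. Put $p=p_{\nabla V(y)}$ and $A=\nabla^2V(y)$. With $S$ as in (4), the posterior is exactly
$$\pi\propto e^{-U(S)}p^{\otimes m},\qquad U(s)=m\big[V(y+s/\sqrt m)-V(y)\big]-\sqrt m\,\langle\nabla V(y),s\rangle.\tag{20}$$

In Sections C.1 and C.2 we find such a $y$ and verify the following, uniformly over the admissible datasets.

- **(P1)** $p\in\mathcal P(B)$ for a fixed $B$, and $\|\Psi\|,\|D\Psi\|,\|D^2\Psi\|\le C(1+|\theta|)$. In particular, $\|S\|$ has a bounded fourth moment under $p^{\otimes m}$.
- **(P2)** $\|A\|\le C$ and $|U(S)|\le C\|S\|^2$. Moreover, $U(S)-\frac12\langle S,AS\rangle\to0$ in $p^{\otimes m}$-probability.
- **(P3)** For a fixed $c\in(0,1]$, the moments $\mathbb E_{p^{\otimes m}}e^{-(1+c)U(S)}$ are bounded. Also $Q^{1/2}AQ^{1/2}\succeq-(1-c)\mathbf I$, where $Q=\operatorname{Cov}_p\Psi$.

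### C.1 Two-layer networks

Take $\mathcal E=(\mathbb R^O)^N$ with $\|y\|^2=\frac1N\sum_n|y_n|^2$, and set
$$\Psi(\theta)=(\psi(\theta,x_n))_n,\qquad V(y)=\frac1m\sum_n\ell_n(y_n).$$
Then $\|\nabla V(0)\|\le\lambda B_0$ and $0\preceq\nabla^2V\preceq\lambda B_0\mathbf I$. The growth bounds on $\Psi$ follow from (5). If $\|r\|$ is bounded, then $p_r\in\mathcal P(B)$ for a fixed $B$ and $\|M(r)\|$ is bounded, independently of the dataset.

Suppose $y=tM(r)$ with $r=\nabla V(y)$ and $t\in[0,1]$. Put $r_0=\nabla V(0)$. The Hessian bounds on $V$ and the monotonicity of $-M$ give
$$\frac{\|r-r_0\|^2}{\lambda B_0}\le\langle r-r_0,y\rangle=t\langle r-r_0,M(r)\rangle\le t\langle r-r_0,M(r_0)\rangle .$$
Hence $\|r-r_0\|\le\lambda B_0\|M(r_0)\|$, so $r$ and $y$ are uniformly bounded. Schaefer's theorem supplies a fixed point, and (P1) follows.

Each coordinate $S_n$ has a bounded third moment, so
$$\mathbb E\big|U(S)-\tfrac12\langle S,AS\rangle\big|\le\frac{B_0}{6m^{3/2}}\sum_n\mathbb E|S_n|^3=O(m^{-1/2}).$$
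Together with the Hessian bounds, this gives (P2). Convexity gives $U\ge0$ and $A\succeq0$, so (P3) holds with $c=1$.

**The example (1).** Since $|f_w(1)|\le|w|^2/(2m)$, the negative log-posterior satisfies, up to its normalizing constant,
$$\tfrac m4(1-f_w(1))^2+\tfrac12|w|^2\ge\tfrac m4+\tfrac14|w|^2.$$
So $w=0$ is its only global minimizer.

The fixed point is $p\propto\gamma e^{ra\tanh u}$ with $r=(1-f_p(1))/2$, and it can be chosen independently of $m$. Because $f_p(1)=r\,\mathbb E_p\tanh^2u$, both $r$ and $f_p(1)$ are positive. By (20), $U\ge0$ and Jensen's inequality, $\pi\le Cp^{\otimes m}$. The law of large numbers and exchangeability give the limits stated in the introduction.

### C.2 Residual networks

By induction on $l$, the hidden states of all networks $f_w$ and $f_\rho$ lie in a fixed ball. Multiply each $\psi^l$ by a smooth, compactly supported cutoff in $h$ that equals one on this ball. This changes none of these networks.

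Let $\mathcal E$ be the Sobolev space $H^s(\mathbb R^I;\mathbb R^I)^L$ for an integer $s>I/2+4$, and put
$$\Psi(\theta)=(\psi^l(\theta^l,\cdot))_{l\le L}.$$
This map and all its derivatives are bounded. By Rellich's theorem, its range is relatively compact. Rescale the norm so that $\|\Psi\|\le1$.

For $y=(y^l)\in\mathcal E$, run $h_l=h_{l-1}+y^l(h_{l-1})$ from each input, and let $V(y)$ be the total loss divided by $m$. Since $H^s$ embeds in $C_b^4$, the chain rule gives
$$\|D^jV\|\le\beta:=C_3\lambda\qquad(j=1,2,3)$$
on the closed unit ball, whenever $N\le\lambda m$. The constant $C_3$ depends only on the architecture, $\mathcal X$ and $B_0$.

For $y$ in this ball, write $\zeta(v)=V(y+v)-V(y)-\langle\nabla V(y),v\rangle$. Then
$$\mathcal F(\rho)=\text{const}+\mathrm{KL}(\rho\|p_{\nabla V(y)})+\zeta(\mathbb E_\rho\Psi-y).\tag{21}$$
Also $|\zeta(v)|\le\beta\|v\|^2/2$ whenever $y+v$ is in the ball.

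**Stability for small $\lambda$.** If $\beta\le\frac12$, then $y\mapsto M(\nabla V(y))$ is a contraction of the unit ball. At its fixed point, Pinsker's inequality gives $|\zeta(\mathbb E_\rho\Psi-y)|\le\beta\,\mathrm{KL}(\rho\|p)$. By (21), the dataset is $\frac12$-stable. This proves part 2 of Theorem 4.3.

**The stable case.** Now let $\lambda$ be arbitrary. Let $p$ be as in Definition 4.2, and put $y=\mathbb E_p\Psi$ and $\tilde p=p_{\nabla V(y)}$. By (21) and convexity of KL,
$$\mathcal F((1-t)p+t\tilde p)-\mathcal F(p)\le-t\,\mathrm{KL}(p\|\tilde p)+O(t^2).$$
Minimality forces $p=\tilde p$, so $y$ is a fixed point. Properties (P1) and (P2) follow from the derivative bounds. Stability becomes
$$\zeta(\mathbb E_\rho\Psi-y)\ge-(1-c)\,\mathrm{KL}(\rho\|p)\tag{22}$$
for all $\rho$ with finite relative entropy.

Insert $\rho=(1+t\langle v,\Psi-y\rangle)p$ and let $t\to0$. This gives $\langle Qv,AQv\rangle\ge-(1-c)\langle v,Qv\rangle$, which is the operator inequality in (P3).

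It remains to bound the exponential moment. The region $\|S\|<1$ contributes a constant. Consider a shell $t\le\|S\|<2t$ with $t\in\{1,2,4,\dots\}$. On it, $e^{-(1+c)U}\le e^{4\beta t^2}$. Fix $\delta\in(0,1/8]$ with $24\beta\delta\le c^2/16$.

By compactness, a finite-rank orthogonal projection $\Pi$ can make $\sup\|(\mathbf I-\Pi)\Psi\|$ arbitrarily small. By Pinelis's inequality, we can choose it independently of $m$, $t$ and the data so that
$$\mathbb P\big(\|(\mathbf I-\Pi)S\|>\delta t\big)\le2e^{-(4\beta+1)t^2}.$$
This part of the shell contributes at most $2e^{-t^2}$.

Cover the rest by closed balls of radius $2\delta t$ that meet the shell. Their number can be bounded independently of $t$ and $m$. All points of such a ball $\mathcal B$ have norm in $[t/2,3t]$. Assume $\mathbb P(S\in\mathcal B)>0$, and set
$$I_{\mathcal B}=\inf\big\{m\,\mathrm{KL}(\rho\|p):\sqrt m(\mathbb E_\rho\Psi-y)\in\mathcal B\big\}.$$
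We use three facts.

1. Pinsker's inequality gives $I_{\mathcal B}\ge t^2/8$.
2. We have $\mathbb P(S\in\mathcal B)\le e^{-I_{\mathcal B}}$ (Csiszár, 1984). To see this, let $\rho$ be the one-neuron marginal of $p^{\otimes m}$ conditioned on $S\in\mathcal B$. It is admissible because $\mathcal B$ is closed and convex. Superadditivity of relative entropy gives $m\,\mathrm{KL}(\rho\|p)\le-\log\mathbb P(S\in\mathcal B)$.
3. On the convex set $\{s:\|y+s/\sqrt m\|\le1\}$ we have $\|\nabla U(s)\|\le\beta\|s\|$. So $U$ varies by at most $12\beta\delta t^2$ on its intersection with $\mathcal B$. By (22), $-U\le(1-c)I_{\mathcal B}+12\beta\delta t^2$ there.

The ball therefore contributes at most
$$\exp\big(-c^2I_{\mathcal B}+24\beta\delta t^2\big)\le e^{-c^2t^2/16}.$$
Summing over balls and shells proves (P3).

### C.3 Tilting the Gaussian

Take any sequence of admissible datasets, indexed by $j$. Let the widths satisfy $m\ge j$ and be large enough for Theorem 3.1 at accuracy $1/j$. Let $q^0=\mathcal N(\mu,\Sigma)$ be the resulting Gaussians, with rank bounds $R_j$.

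We show that the errors in the theorems tend to zero along this sequence. This proves the uniform statements: if one failed for some $\varepsilon$, we could take the $j$th dataset to be a counterexample of sufficiently large width, with rank bound $R_j$.

Couple $w^0\sim q^0$ and $w'\sim p^{\otimes m}$ so that they agree up to a permutation with probability tending to one. Since $S$ is permutation invariant, Theorem 3.1 gives
$$\|S^{\rm lin}(w^0)-S(w')\|\to0\quad\text{in probability.}\tag{23}$$
In particular, the norms $\|S^{\rm lin}\|$ are tight. A centred Gaussian vector $G$ satisfies $\mathbb E\|G\|^4\le3(\mathbb E\|G\|^2)^2$. By the Paley–Zygmund inequality, tightness therefore implies bounded fourth moments. Together with (P1), this upgrades (23) to convergence in $L^2$. Hence the covariance $Q'$ of $S^{\rm lin}$ has bounded trace, and $\|Q'-Q\|\to0$.

Define
$$X=e^{-U(S(w'))},\qquad Y=\exp\big(-\tfrac12\langle S^{\rm lin}(w^0),AS^{\rm lin}(w^0)\rangle\big).$$
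By (P2) and (23), $X-Y\to0$ in probability.

Let $\kappa_i$ be the eigenvalues of $Q'^{1/2}AQ'^{1/2}$. The sums $\sum_i|\kappa_i|\le\|A\|\operatorname{tr}Q'$ are bounded. By (P3) and $\|Q'^{1/2}-Q^{1/2}\|\le\|Q'-Q\|^{1/2}$, eventually $1+(1+c)\kappa_i\ge c^2/2$ for all $i$. Therefore
$$\mathbb EY^{1+c}=\prod_i\big(1+(1+c)\kappa_i\big)^{-1/2}$$
is eventually bounded. So is $\mathbb EX^{1+c}$, by (P3). Thus $\mathbb E|X-Y|\to0$. Jensen's inequality and (P2) bound $\mathbb EX$ away from zero.

Set $q=Yq^0/\mathbb EY$. Since $S^{\rm lin}$ is linear in $w-\mu$, this is a Gaussian with mean $\mu$. For any invariant set $E$,
$$\big|\mathbb E[X1_E(w')]-\mathbb E[Y1_E(w^0)]\big|\le\mathbb E|X-Y|+\mathbb E\big[X1_{\{\text{coupling fails}\}}\big]\to0,$$
uniformly in $E$. By (20), $d_\sim(q,\pi)\to0$. This completes the proof of Theorem 4.3.

For the two-layer network, $S_n^{\rm lin}=\sqrt m\,\bar J(x_n)(w-\mu)$. Hence
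$$\langle S^{\rm lin},AS^{\rm lin}\rangle=(w-\mu)^\top\Big(\sum_n\bar J(x_n)^\top H_n\bar J(x_n)\Big)(w-\mu),$$
and $q$ has the form (6). Finally, apply part 3 of Theorem 3.1 to a fixed multiple of $\psi(\cdot,x)$. It gives
$$\sup_{x\in\mathcal X}\ m\,\mathbb E_{q^0}\big|f_w(x)-f_p(x)-\bar J(x)(w-\mu)\big|^2\to0 .$$
Here $Y\le1$, so $dq/dq^0$ is uniformly bounded. Markov's inequality gives (7). ∎

## D Proof of Theorem 5.1

Fix $\delta\in(0,1]$, and let $\Omega_\delta$ be the set of points within $\delta$ of $\pi/2+2\pi\mathbb Z$. In this appendix we write $\mathbb P$ for the posterior.

**The posterior occupies separated wells.** Given the other weights, $u_i$ has density proportional to $\gamma(u)e^{G(\sin u)}$. Here
$$G'=\frac Nm\big(2-f_w(1)\big)\ge\frac Nm\quad\text{on }[-1,1].$$
Comparing the complement of $\Omega_\delta$ with $\Omega_{\delta/2}$ gives
$$\mathbb P(u_i\notin\Omega_\delta)\le\frac{\exp\big(-\frac Nm(\cos\frac\delta2-\cos\delta)\big)}{\gamma(\Omega_{\delta/2})}=o(1/m).$$
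Let $E_j$ be the event that all $u_i$ lie in $\Omega_\delta$ and exactly $j$ of them lie within $\delta$ of $\pi/2$. Then $\mathbb P(\bigcup_jE_j)\to1$.

**The counts are spread out.** Condition on all residues $u_i \bmod 2\pi$, and suppose they lie in $\Omega_\delta$. The likelihood is then constant, so the $u_i$ are independent. Each lies in the well at $\pi/2$ with probability bounded away from $0$ and $1$. The Kolmogorov–Rogozin inequality gives
$$\mathbb P(E_j)\le C/\sqrt m\quad\text{for all }j.$$

**The function determines these events.** By analyticity and Fourier uniqueness, $f_w$ determines the signed measure $\sum_i(\delta_{u_i}-\delta_{-u_i})$. For $w\in E_j$, its positive part is $\sum_i\delta_{u_i}$, since $\Omega_\delta$ and $-\Omega_\delta$ are disjoint. If $f_{w'}=f_w$, then $\sum_i\delta_{u_i'}$ dominates this positive part and has the same mass. Thus $w'$ is a permutation of $w$, and $w'\in E_j$.

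**No Gaussian matches them.** Let $q$ be any Gaussian, possibly degenerate.

Suppose first that some coordinate has variance at least one. Its density is unimodal and at most $1/\sqrt{2\pi}$. Its $2\pi$-periodization is therefore at most $1/(2\pi)+1/\sqrt{2\pi}<1$. Hence $q(\bigcup_jE_j)\le2\delta$.

Otherwise, write $w=\mu+Tz$, where $z$ is standard Gaussian and every row of $T$ has norm at most one. Distinct sets $E_j$ are at $\ell^\infty$-distance at least $2\pi-2\delta>2$. The unit Euclidean neighbourhoods of their preimages in $z$ are therefore disjoint. Gaussian isoperimetry gives
$$\sum_j\Phi\big(\Phi^{-1}(q(E_j))+1\big)\le1 .$$
Let $E$ be the union of those $E_j$ with $q(E_j)\le m^{-1/4}$. Then
$$q(E)\le\sup_{0<s\le m^{-1/4}}\frac{s}{\Phi(\Phi^{-1}(s)+1)}\longrightarrow0 .$$
At most $m^{1/4}$ of the $E_j$ were omitted, so $\mathbb P(E)\ge1-o(1)-Cm^{-1/4}$.

In both cases, an event determined by $f_w$ separates $q$ from the posterior by at least $1-2\delta-o(1)$, uniformly in $q$. Letting $\delta\to0$ finishes the proof. ∎
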